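\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathds{1}}
\newcommand{\spath}{\mathrm{sp}}
\newcommand{\gf}{\mathrm{gf}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Two Critical Scales: The Scaling Path and the Gradient Flow of 2-Layer Neural Networks in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaling path of an infinite-width 2-layer ReLU network selects, for each initialization scale $\alpha$, the interpolant that is closest to the initialization in the Wasserstein distance. It was proposed as a convex proxy for gradient-flow training between the rich and kernel regimes. We study where each of the two leaves the kernel regime when a low-dimensional teacher is learned from $n=d^{\ell-1}$ samples in dimension $d\to\infty$, for any even $\ell\geq12$. We show that the scaling path converges to the solution of an explicit Lasso problem over smoothed neurons, with a phase transition at $\alpha^2\asymp n/d$. The gradient flow, with both layers trained until interpolation, returns the kernel predictor down to the much smaller scale $\alpha^2\asymp n/d^{2-2/\ell}$. For a single teacher neuron, we obtain the critical constant of the flow and its exact test error on both sides of the transition. Between the two scales, the error of the proxy vanishes, while that of the trained network equals the error of the kernel method.
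\end{abstract}

\section{Introduction}

A wide neural network (NN) can fit its training data in many ways, and the scale of the initialization strongly affects which interpolant is found. For large scales, training reduces to a kernel method \cite{JGH,COB}. For small scales, it is often modeled by the interpolant of least weight norm, which adapts to low-dimensional structure \cite{Bach,CB,Wood}. One would like to know at which scale this adaptivity is lost. The question has a dynamic version, about the training algorithm, and a static version, about a variational problem that stands in for the algorithm.

\paragraph{Scaling Path}
Let $\phi(w,x)=a(b\cdot x)^+$ with $w=(a,b)\in\R\times\R^d$. Let $\mu_0$ be the uniform distribution on $\{\pm1\}\times\Sph^{d-1}$, and let $\mu_\alpha$ be its image under $w\mapsto\alpha w$ for $\alpha>0$. Neumayer, Chizat, and Unser \cite{NCU} introduced the complexity measure
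\begin{equation}
N_\alpha(f)=\inf\Bigl\{W_2^2(\mu,\mu_\alpha): f=\int\phi(w,\cdot)\dx\mu(w)\Bigr\}
\end{equation}
and the \emph{scaling path}, whose interpolating version reads
\begin{equation}\label{eq:SP}
f^{\spath}_\alpha\in\argmin\bigl\{N_\alpha(f): f(x_i)=y_i,\ i=1,\ldots,n\bigr\}.
\end{equation}
They proved that minimizers exist and, for absolutely continuous initializations, that the path connects the rich and kernel regimes continuously. In a low-dimensional experiment with the above $\mu_0$ (up to normalization), they also found $f_\alpha^{\spath}$ to resemble the final state $f^{\gf}_\alpha$ of gradient training from $\mu_\alpha$. This leaves open how well either predictor generalizes at intermediate scales, and whether the resemblance persists in high dimension.

\paragraph{Two Critical Scales}
We answer both questions for $n=d^{\ell-1}$ random inputs on the sphere, where $\ell\geq12$ is even, and a teacher $f^*$ that depends on finitely many coordinates. The kernel method then learns the polynomial part of $f^*$ of degree less than $\ell$ and memorizes the rest \cite{GMMM}. The natural parameter is the time $T\asymp n/(d\alpha^2)$ that this memorization takes.

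Theorem~\ref{thm:SP} gives the limiting test error of $f_\alpha^\spath$ at all scales in terms of a dimension-free convex problem. This error equals the kernel error exactly if $T$ is at most an explicit constant $T_\spath$, and it never exceeds $\sqrt2/T$. Theorem~\ref{thm:GF} shows that $f^\gf_\alpha$ remains the kernel predictor until $T$ reaches $T_\gf\asymp d^{1-2/\ell}$. For $f^*(x)=(u\cdot x)^+$, this threshold is sharp and
\begin{equation}\label{eq:intro}
\frac{\text{test error of }f_\alpha^\gf}{\text{test error of the kernel method}}=\min\Bigl\{1,\frac{\alpha}{\alpha_\gf}\Bigr\}^4+o(1),
\qquad \alpha_\gf^2=C_\ell\,\frac{n}{d^{2-2/\ell}},
\end{equation}
with an explicit constant $C_\ell$, as long as $T\leq d^{1-3/(2\ell)}$. Hence, the two paths lie on opposite sides of the transition for a polynomially wide range of scales.

The gap has a simple origin. In \eqref{eq:SP}, any neuron can be moved to the teacher at a bounded cost. Under the flow, a neuron with initial overlap $m$ needs a time of order $m^{2-\ell}$ to turn toward the teacher. Such neurons have mass about $e^{-dm^2/2}$ and need a further time of order $dm^2$ to grow. The best compromise is $m\asymp d^{-1/\ell}$, and it has to be realized before the data are memorized.

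\paragraph{Earlier Work}
For diagonal linear networks, Woodworth et al.\ \cite{Wood} computed the implicit bias at all scales and showed that it differs from the distance to initialization. Whittle et al.\ \cite{Whittle} describe such a discrepancy for nonlinear networks in geometric terms. Conditions for the validity of the kernel approximation that do not exploit the data distribution are given in \cite{COB,BL}. Montanari and Urbani \cite{MU} study the effect of the scale on the test error by dynamical mean-field theory, with $n$ proportional to $d$. We know of no earlier rigorous computation of the test error across the transition for \eqref{eq:SP}, or for a fully trained ReLU network.

Several of our ingredients are known. The decomposition of the kernel matrix into a polynomial part and a ridge is from \cite{GMMM,MMM}. The interplay of a memorizing component and a sparse component appears for linear models in \cite{ZG}. The turning time $m^{2-\ell}$ underlies the information exponent \cite{BGJ}, and neurons with large initial overlap play a role in \cite{LMZ,GWB}. Gerbelot and Mourrat \cite{GM} observe, for a population flow, that few neurons grow while the others preserve the components already learned. The main new tool is Lemma~\ref{lem:stab}, which keeps most neurons in the kernel regime for all times, even while the others learn the teacher.

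\paragraph{Outline}
Section~\ref{sec:tools} fixes the model and develops the estimates that both paths require. In Section~\ref{sec:SP}, we identify the limit of the scaling path. In Section~\ref{sec:GF}, we compute the final state of the gradient flow and compare the two. Section~\ref{sec:concl} discusses the scope of the results.

\section{Infinite-Width Neural Networks in High Dimension}\label{sec:tools}

We fix an even integer $\ell\geq12$, an integer $k\geq1$, and a signed measure $\nu^*$ on $\Sph^{k-1}$ of total variation at most one. We regard $\R^k$ as a coordinate subspace of $\R^d$ and write $\bar b$ for the projection of $b$ onto it. The inputs $x_1,\ldots,x_n$, $n=d^{\ell-1}$, are independent and uniform on $\sqrt d\,\Sph^{d-1}$. With $\sigma_b(x)=(b\cdot x)^+$, the labels are
\begin{equation}
y_i=f^*(x_i),\qquad f^*=\int\sigma_u\dx\nu^*(u).
\end{equation}
The \emph{single-neuron teacher} is the case $k=1$, $\nu^*=\delta_u$, where $u$ is the first basis vector.

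We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and product of the input distribution. On $\R^n$, we use $\langle c,c'\rangle_n=\frac1n\sum_ic_ic_i'$ with norm $|\cdot|_n$, and functions are identified with their sample vectors there. A NN is described by a random pair $(w_0,w)$ with $w_0=(a_0,b_0)\sim\mu_0$, where $\mu$ is the law of $\alpha w$. The symbols $\E$, $\Prob$, and $\|\cdot\|_q$ refer to this randomness, while $\E_X$ is the expectation over the inputs. With $v=w-w_0$, the NN is $f=\alpha^2\E\phi(w,\cdot)$ and its \emph{cost} is $\alpha^2\|v\|_2^2$. Note that $\E\phi(w_0,\cdot)=0$.

All limits are taken as $d\to\infty$, and $\alpha$ may depend on $d$. Constants $C$ depend only on $\ell$, $\nu^*$, and fixed exponents. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\leq d^{o(1)}Y$ with probability tending to one (w.h.p.) over the inputs. A quantity is \emph{negligible} if it is $O_\prec(d^{-j})$ for every $j$. Estimates for all vectors, times, or neurons hold simultaneously on one event. Since $\|f^*\|^2\leq1/2$, we may assume that $|y|_n\leq1$.

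For unit vectors, it holds that $\langle\sigma_u,\sigma_\theta\rangle=\kappa(u\cdot\theta)$ with the arc-cosine kernel \cite{CS}
\begin{equation}
\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}=\sum_{j\geq0}\beta_jt^j .
\end{equation}
Here, $\beta_j>0$ if $j=1$ or $j$ is even, and $\beta_j=0$ otherwise. The tail $g(t)=\sum_{j\geq\ell}\beta_jt^j$ is an even function in $C^1[-1,1]$ with $g'(1)\leq1/2$. We set
\begin{equation}
T=\frac{n}{g'(1)\,d\,\alpha^2},\qquad R=\frac{\sqrt T}{\alpha},\qquad \delta=d^{-7/2}.
\end{equation}
The number $R$ will be the displacement of a typical neuron. Since $\ell\geq12$, we have that
\begin{equation}\label{eq:scales}
\alpha^2R\asymp\sqrt{n/d}\geq d^5,\qquad \sqrt d\,R/\delta\leq T/d .
\end{equation}

We recall some facts on spherical harmonics \cite{AH}. The harmonics of degree $j$ form a space of dimension $d_j$, which increases in $j$ and is of order $d^j$ for fixed $j$. If $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$, then $d_jQ_j(x\cdot x'/d)$ is the kernel of the projection onto this space. The monomial $t^j$ is a convex combination of $Q_j,Q_{j-2},\ldots$, in which the weight of $Q_j$ tends to one. Laplace's formula $Q_j(t)=\E(t+\mathrm i\sqrt{1-t^2}Z)^j$, where $Z$ is a coordinate of a uniform point of $\Sph^{d-2}$, gives
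\begin{equation}\label{eq:Q}
|Q_j(t)|\leq C_L\bigl(|t|+d^{-1/2}\bigr)^L\qquad\text{for all }j\geq L .
\end{equation}
For $q\geq2$, the $L^q$ norm of a polynomial of degree $L$ on the sphere is at most $(q-1)^{L/2}$ times its $L^2$ norm \cite{Beckner}.

Let $P$ be the projection onto the harmonics of degree at least $\ell$. Let $\mathcal V$ be spanned by the harmonics of degree $1,0,2,4,\ldots,\ell-2$, so that $\dim\mathcal V\asymp n/d$ and $f-Pf\in\mathcal V$ for every NN $f$. If $h$ is even with $|h(t)|\leq C|t|^\ell$, then its $Q_j$-coefficient for $j\leq\ell-2$ is at most $C\sqrt{d_j}\,d^{-\ell/2}\leq C/d$. For $h=g$, this yields
\begin{equation}\label{eq:gd}
\langle P\sigma_u,\sigma_\theta\rangle=g(u\cdot\theta)+\varepsilon_d(u\cdot\theta),\qquad\|\varepsilon_d\|_{C^1[-1,1]}\leq C/d .
\end{equation}
We call a deterministic function $z=Pz$ \emph{admissible} if $\|z\|_{L^q}\prec1$ for every $q<\infty$. By the bound for polynomials, $Pf^*$ is admissible.

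\subsection{A Sampling Bound}

First, we compare empirical and population norms. Fix a deterministic function $h_0$. Let $\mathcal D$ consist of all sums of at most $10\ell$ terms of the form $\one(b\cdot x>0)(e\cdot x+s)$, $s(b\cdot x)^j$ with $j\leq3\ell$, or $sh_0(x)$. We define $[F]$ as the infimum of $\sqrt{\tr\Sigma}$ over all $\Sigma\succeq0$ and all random $\psi\in\mathcal D$ with
\begin{equation}
F(x)=\E\psi(x)\quad\text{and}\quad\E\psi(x)^2\leq x^T\Sigma x\qquad\text{for all }x\in\sqrt d\,\Sph^{d-1}.
\end{equation}
Mixing two representations with probabilities proportional to $\sqrt{\tr\Sigma}$ shows that $[\cdot]$ is subadditive. For random vectors $e_1,e_2$, a random scalar $s$, and $q\geq2$ with conjugate exponent $q'$, it holds that
\begin{align}
[\E\psi]&\leq\E(|e_1|+|e_2|)\qquad\text{if }|\psi(x)|\leq|e_1\cdot x|+|e_2\cdot x|,\label{eq:R1}\\
[\E(s\psi)]&\leq\|s\|_{q'}\sup_x\|\psi(x)\|_q .\label{eq:R2}
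\end{align}
To see this, sample $\psi$ with a density proportional to $|e_1|+|e_2|$ or $|s|^{q'}$, respectively, and apply the Cauchy--Schwarz or the H\"older inequality. The next lemma adapts the sampling argument of \cite{SFBL} to obtain a fast rate in the spirit of \cite{SST}.

\begin{lemma}[Sampling]\label{lem:samp}
Let $\epsilon_n^2=d\log^5(n)/n$. Then, w.h.p., all $F$ satisfy
\begin{equation}
|F|_n\leq C\bigl(\|F\|+\epsilon_n[F]\bigr)\qquad\text{and}\qquad\|F\|\leq C\bigl(|F|_n+\epsilon_n[F]\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity, we may take a representation with $\tr\Sigma=1$. Denote the input distribution by $\pi$ and the empirical one by $\pi_n$. Let $\mathcal X=\{x^T\Sigma x>\log^2n\}$. Since $x^T\Sigma x$ is subexponential and $F^2\leq d$, we have $\pi(\mathcal X)\leq1/n$ and $\|F\one_{\mathcal X}\|^2\leq d/n$. The norm bound for matrices with subgaussian rows \cite[Thm.~5.39]{Ver} and a union bound give, w.h.p.,
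\begin{equation}
\Bigl\|\sum_{i\in I}x_ix_i^T\Bigr\|\leq C(d+|I|\log n)\qquad\text{for all index sets }I .
\end{equation}
For $I=\{i:x_i\in\mathcal X\}$, this implies $|I|\leq d/\log n$ and $|F\one_{\mathcal X}|_n^2\leq Cd/n$.

Outside $\mathcal X$, we have $|F|\leq\log n$. For a dyadic level $\gamma\in[1/n,\log n]$, let $\tilde F$ be the median of $J\asymp\log n$ independent averages of $M\asymp\gamma^{-2}\log^2n$ copies of $\psi$. With suitable constants, the Chebyshev and Hoeffding inequalities give $|\tilde F(x)-F(x)|\leq\gamma/4$ with probability at least $1-n^{-3}$ for each $x\notin\mathcal X$. Hence, some realization has this accuracy at all sample points outside $\mathcal X$ and on a set of measure at least $1-2/n$. At such points, $|F|>\gamma$ implies $|\tilde F|>3\gamma/4$, which implies $|F|>\gamma/2$.

The possible sets $U=\{|\tilde F|>3\gamma/4\}$ cut out at most $\exp(CJMd\log n)$ subsets of any $2n$ points. Indeed, each half-space has at most $(2n+1)^d$ patterns. Once these are fixed, membership is decided by the signs of $4nJ$ polynomials of bounded degree in $W\leq CJMd$ variables, which have at most $(CnJ)^W$ sign patterns \cite{Warren}. The relative Vapnik--Chervonenkis inequalities \cite[Thm.~5.1]{BBL} now give, w.h.p.\ for all $\gamma$ and $U$,
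\begin{equation}
\pi_n(U)\leq2\pi(U)+C\frac{d\log^4n}{\gamma^2n},
\end{equation}
and the same with $\pi$ and $\pi_n$ exchanged. We multiply by $\gamma^2$ and sum over the $O(\log n)$ levels.
\end{proof}

\begin{corollary}[Generalization]\label{cor:gen}
W.h.p., every interpolating NN $f$ satisfies
\begin{equation}
\|f-f^*\|^2\leq C\epsilon_n^2\bigl(1+\alpha^2N_\alpha(f)+N_\alpha(f)^2\bigr).
\end{equation}
Further, it holds that $N_\alpha(f^*)\leq2$.
\end{corollary}
\begin{proof}
For $v=(v_a,v_b)$, we have $|\phi(w,x)-\phi(w_0,x)|\leq|v||b_0\cdot x|+(1+|v|)|v_b\cdot x|$. Thus, \eqref{eq:R1} gives $[f]\leq2\alpha\sqrt{N_\alpha(f)}+N_\alpha(f)$ and $[f^*]\leq1$, and Lemma~\ref{lem:samp} applies to $f-f^*$. To realize $f^*$, we move a part $\epsilon\mu_0$ of the neurons to points of norm at most $\sqrt{2/(\epsilon\alpha^2)}$. The cost is at most $2+o(1)$ as $\epsilon\to0$.
\end{proof}

Width-independent bounds in terms of the distance to initialization are known, see \cite{DG}. We use Corollary~\ref{cor:gen} only far from the transition of the scaling path.

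\subsection{Properties of the Tangent Kernel}

A \emph{gate} at $b$ is a vector $\chi\in[0,1]^n$ with $\chi_i=\one(b\cdot x_i>0)$ whenever $b\cdot x_i\neq0$. For $c\in\R^n$, we define
\begin{equation}
V_c(w)=\langle c,\phi(w,\cdot)\rangle_n,\qquad G_c(b)=\frac1n\sum_ic_i\chi_ix_i,\qquad\nabla V_c(w)=\bigl(b\cdot G_c(b),\,aG_c(b)\bigr).
\end{equation}
The chain rule holds a.e.\ along absolutely continuous curves for every choice of gates, and suprema over $b$ or $w$ include all gates. The inputs orthogonal to any $b\neq0$ are a.s.\ linearly independent. Hence, each gate at $b$ is a convex combination of the unique gates at points arbitrarily close to $b$, and it suffices to estimate $G_c$ on a countable dense set of such points.

The neural tangent kernel is $K(x,x')=\kappa(t)+d\,t\kappa'(t)$ with $t=x\cdot x'/d$. The matrix $A=\frac{\alpha^2}{n}(K(x_i,x_j))_{ij}$ satisfies
\begin{equation}
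|c|_A^2\coloneqq\langle c,Ac\rangle_n=\alpha^2\|\nabla V_c(w_0)\|_2^2 ,
\end{equation}
and $|c|_{A^{-1}}$ is defined likewise. Let $\Pi$ be the projection of $\R^n$ onto the sample vectors of $\mathcal V$, and let $\Pi^\perp=I-\Pi$. Part i) of the next lemma is essentially known \cite{GMMM,MMM}. Part ii) is needed because an error of order $d^{-1/2}$ in $G_c$ would be too large to locate the transition of the flow.

\begin{lemma}[Kernel matrix]\label{lem:ker}
The following statements hold w.h.p.
\begin{itemize}
\item[i)] We have $TA=I+\Delta+B$ with symmetric $\Delta$, $\|\Delta\|\prec d^{-1/2}$, and $B=\Pi B\Pi\succeq(d/C)\Pi$. Further, $|G_c(b)|\leq2|c|_n$ for all $c$ and $b$.
\item[ii)] Let $z$ be admissible and $z'=\Pi^\perp z$. Then, $|\Pi z|_n\prec d^{-1/2}$ and
\begin{equation}\label{eq:weak}
\sup_{b\neq0}\bigl|G_{z'}(b)-\nabla_b\langle z,\sigma_b\rangle\bigr|+\sup_{b\neq0}\bigl|G_{\Pi^\perp\Delta z'}(b)\bigr|\prec d^{-1}.
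\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
i) Let $Y(x)$ list an orthonormal basis of $\mathcal V$. Since $|Y(x)|^2=\dim\mathcal V$, the matrix Bernstein inequality \cite[Thm.~5.41]{Ver} gives
\begin{equation}\label{eq:cov}
\Bigl\|\frac1n\sum_iY(x_i)Y(x_i)^T-I\Bigr\|\prec d^{-1/2}.
\end{equation}
As $\mathcal V$ contains the linear functions, the bound on $G_c$ follows. The entries of $TA$ are given by the kernel $K/(dg'(1))$, where $K=\sum_j(1+jd)\beta_jt^j$. The eigenvalues of this normalized kernel on $\mathcal V$ are at least $d^{2-\ell}/C$. By \eqref{eq:cov}, this part yields the matrix $B$. The remaining part is $H=\sum_{j\geq\ell}h_jQ_j$ with $h_j\geq0$ and $\sum h_j=1+O(1/d)$, by the remark before \eqref{eq:gd}. Its eigenvalues are at most $C/(nd)$.

Let $H^\circ$ be the off-diagonal part of the matrix of $H$. It is four times the average, over all subsets $\mathcal I$ of indices, of its block $\mathcal I\times\mathcal I^c$. Given the inputs in $\mathcal I^c$, the rows $\xi_i$ of this block are independent, with second-moment matrix of norm at most $C(2+\|H^\circ\|_{\mathcal I^c})/(nd)$. Here, the subscript denotes the restriction to $\mathcal I^c\times\mathcal I^c$. By \eqref{eq:Q}, we have $\E_X\max_i|\xi_i|^2\prec nd^{-\ell}=1/d$. Rudelson's inequality \cite[Thm.~5.48]{Ver} bounds the expected squared norm of the block by $C\|\sum_i\E_X\xi_i\xi_i^T\|+C\log(n)\E_X\max_i|\xi_i|^2$. Therefore, $\E_X\|H^\circ\|^2\prec(1+\E_X\|H^\circ\|)/d$, which proves the claim for $\Delta=H^\circ+O(1/d)I$.

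ii) For a deterministic $h\perp\mathcal V$ and an index set $\mathcal I$, we have
\begin{equation}\label{eq:lowproj}
\E_X\Bigl|\frac1n\sum_{i\in\mathcal I}h(x_i)Y(x_i)\Bigr|^2\leq\frac Cd\|h\|^2 .
\end{equation}
Together with \eqref{eq:cov}, this gives $|\Pi z|_n\prec d^{-1/2}$. Let $\Psi=\{\one(b\cdot x>0)\,e\cdot x:|b|=|e|=1\}$. Symmetrization and the maximal inequality over $(n+1)^d$ half-space patterns and a net of directions $e$ give, for any deterministic $h$,
\begin{equation}\label{eq:emp}
\E_X\sup_{\psi\in\Psi}\Bigl|\frac1n\sum_{i\in\mathcal I}\bigl(h(x_i)\psi(x_i)-\langle h,\psi\rangle\bigr)\Bigr|\prec\frac{d}{\sqrt n}\|h\| .
\end{equation}

Let $\tilde H$ be either $H$ or $H_0(x,x')=Y(x)\cdot Y(x')/n$. In both cases, the eigenvalues lie in $[0,C/n]$, their squares sum to at most $C/(nd)$, and the integral operator satisfies $\|\tilde Hz\|\prec1/(nd)$. We claim that
\begin{equation}\label{eq:Ustat}
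\E_X\sup_{\psi\in\Psi}|\langle\tilde H^\circ z,\psi\rangle_n|\prec d^{-1}.
\end{equation}
The vector $\tilde H^\circ z$ is four times the average of $\one_{\mathcal I}h_{\mathcal I}$, where $h_{\mathcal I}=\sum_{j\notin\mathcal I}z(x_j)\tilde H(\cdot,x_j)$. We have $\|\E_Xh_{\mathcal I}\|\prec1/d$ and $\E_X\|h_{\mathcal I}\|^2\prec1/d$. By \eqref{eq:emp}, applied conditionally on the inputs in $\mathcal I^c$, it remains to bound $\sup_\psi|\langle h_{\mathcal I}-\E_Xh_{\mathcal I},\psi\rangle|$. We may restrict $\psi$ to a $1/d$-net of $\Psi$ in $L^2$, which has $\exp(Cd\log d)$ elements. The Gram matrix $\Gamma$ of the functions $\tilde H(\cdot,x_j)$ satisfies $\E_X\|\Gamma\|_F^2\leq C/(nd)$, and $\sum_j(\tilde H\psi)(x_j)^2\leq\|\Gamma\|$. By symmetrization, the expected maximum over the net is at most
\begin{equation}
C\sqrt{d\log d}\;\E_X\Bigl(\max_j|z(x_j)|\,\|\Gamma\|^{1/2}\Bigr)\prec\sqrt d\,(nd)^{-1/4}\leq d^{-1}.
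\end{equation}
This proves \eqref{eq:Ustat}. Taking $h=h_{\mathcal I}$ for $\tilde H=H$ in \eqref{eq:lowproj}, we also get $|\Pi\Delta z|_n\prec1/d$.

By \eqref{eq:cov}, the matrix of $H_0$ has the same range as $\Pi$ and differs from it by $O_\prec(d^{-1/2})$. Its diagonal is $O(1/d)$. Up to errors $O_\prec(1/d)$ in $|\cdot|_n$, we thus have $z'=z-H_0^\circ z$ and $\Pi^\perp\Delta z'=H^\circ z$. Now, \eqref{eq:weak} follows from \eqref{eq:emp} and \eqref{eq:Ustat}.
\end{proof}

We shall often use the following consequences of part i):
\begin{equation}\label{eq:norms}
|c|_n^2\leq2T|c|_A^2,\quad|\Pi c|_n^2\leq\frac{CT}{d}|c|_A^2,\quad A^{-1}\preceq\bigl(1+O_\prec(d^{-1/2})\bigr)T\,\Pi^\perp+\frac{CT}d\Pi .
\end{equation}
Next, we show that the kernel is stable in a relative sense, even if each neuron moves in a direction that depends on the data. Let
\begin{equation}
U_c=\sup_{|w-w_0|\leq d^{-1/2}}|\nabla V_c(w)|,\qquad\omega_c=\sup_{|w-w_0|\leq\delta}|\nabla V_c(w)-\nabla V_c(w_0)| .
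\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
For every fixed $q\geq2$, it holds uniformly in $c\in\R^n$ that
\begin{equation}
\alpha\|U_c\|_q\prec\sqrt d\,|c|_A\qquad\text{and}\qquad\alpha\|\omega_c\|_2\prec d^{-1}|c|_A .
\end{equation}
\end{lemma}
\begin{proof}
Let $b$ be a measurable unit vector with $|b-b_0|\leq3\varrho$. It suffices to bound, uniformly in this choice, $\|G_c(b)\|_q$ for $\varrho=d^{-1/2}$ and $\|G_c(b)-G_c(b_0)\|_2$ for $\varrho=\delta$. We split $\one(b\cdot x>0)=h^<(b\cdot x)+h^>(b\cdot x)$ into its Gegenbauer parts of degree less than $3\ell$ and at least $3\ell$. Accordingly, $G_c=G_c^<+G_c^>$.

The function $G_c^<$ is an orthogonal projection of $G_c$ on the sphere, so that $\alpha\|G_c^<(b_0)\|_2\leq|c|_A$. We extend it harmonically. A homogeneous harmonic polynomial $h$ of degree $j$ satisfies $\|\nabla h(b_0)\|_2^2=j(2j+d-2)\|h(b_0)\|_2^2$, and its derivatives are again harmonic. Taylor's formula and the $L^q$ bound for polynomials thus give
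\begin{equation}
\alpha\|G_c^<(b_0)\|_q\leq C|c|_A,\qquad\alpha\|G_c^<(b)-G_c^<(b_0)\|_q\leq C\varrho\sqrt d\,|c|_A .
\end{equation}

For $G_c^>$, let $\psi(x)=h^>(b\cdot x)$ and $\upsilon=1$ in the first case. In the second case, let $\psi(x)=h^>(b\cdot x)-h^>(b_0\cdot x)$, $q=2$, and $\upsilon=(\delta\sqrt d)^{1/2}=d^{-3/2}$. The polynomial $h^<$ has bounded coefficients, $b_0\cdot x$ has bounded moments and a bounded density, and $|(b-b_0)\cdot x|\leq3\varrho\sqrt d$. Hence, $\sup_x\|\psi(x)\|_q\leq C\upsilon$. For $F=\E(s\psi)$ with $\|s\|_{q'}\leq1$, we get $[F]\leq C\upsilon$ from \eqref{eq:R2}. If primes denote an independent copy, then \eqref{eq:Q} gives
\begin{equation}
\|F\|^2\leq\|\langle\psi,\psi'\rangle\|_q\leq C\bigl\|(|b_0\cdot b_0'|+d^{-1/2})^{3\ell}\bigr\|_q\leq Cd^{-3\ell/2}\leq C\upsilon^2d/n .
\end{equation}
By Lemma~\ref{lem:samp}, $|F|_n\prec\upsilon\sqrt{d/n}$ for all such $F$. By duality, $\|\langle c,\psi\rangle_n\|_q\prec\upsilon\sqrt{d/n}\,|c|_n$. We apply this to the products of $c$ with the $d$ coordinates of $x$ and sum the squares. With \eqref{eq:norms}, the contribution of $G_c^>$ is $O_\prec(\upsilon d|c|_n/\sqrt n)=O_\prec(\upsilon\sqrt d\,|c|_A/\alpha)$.
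\end{proof}

To conclude this section, we show that the test residual of an interpolant is the function that its typical neurons have memorized.

\begin{lemma}[Test residual]\label{lem:read}
Let $T\leq d$, let $z$ be admissible, $z'=\Pi^\perp z$, and fix $\epsilon>0$. Suppose that, w.h.p., $f=\alpha^2\E\phi(w_0+v,\cdot)$ interpolates and
\begin{equation}
\|v\|_2\leq CR,\qquad\|v-\lambda T\nabla V_{z'}(w_0)\|_1\leq d^{-\epsilon}R
\end{equation}
for a possibly data-dependent $\lambda\in[0,1]$. Then, $\|f^*-f-\lambda z\|\to0$ in probability.
\end{lemma}
\begin{proof}
Let $c=\lambda Tz'$ and $f_c=\alpha^2\E[\nabla\phi(w_0,\cdot)\cdot\nabla V_c(w_0)]$. Since $\Pi c=0$, we have $f_c=\lambda\sum_iz_i'H(\cdot,x_i)$. The eigenvalue bound for $H$ gives $\|f_c\|^2\leq(C/d)\langle z',(I+\Delta)z'\rangle_n\prec1/d$. On the sample, however, $f_c=Ac=\lambda z+O_\prec(d^{-1/2})$ in $|\cdot|_n$.

We estimate $[f-f_c]$. By \eqref{eq:R1}, the term that is linear in $v-\nabla V_c(w_0)$ contributes at most $Cd^{-\epsilon}\alpha^2R$. The remainder satisfies
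\begin{equation}
|\phi(w,x)-\phi(w_0,x)-\nabla\phi(w_0,x)\cdot v|\leq|v_b\cdot x|\Bigl(|v|+\one\bigl(|b_0\cdot x|\leq\sqrt d|v|\bigr)\Bigr).
\end{equation}
On $\{|v|\leq\delta\}$, it contributes at most $C\alpha^2R/d$, by \eqref{eq:R2} with $s=|v|$ and $q=2$. On the complement, it contributes at most $2\alpha^2\|v\|_2^2/\delta\leq Cd^{9/2}$ by \eqref{eq:R1}. In view of \eqref{eq:scales}, we obtain $\epsilon_n[f-f_c]\to0$.

Let $h_0$ be $z$ truncated at $\pm d$. Then, $h_0=z$ on the sample w.h.p., $\|h_0-z\|\to0$, and $[h_0]\leq d$. The function $F=f^*-(f-f_c)-\lambda h_0$ satisfies $|F|_n\to0$ and $\epsilon_n[F]\to0$. Lemma~\ref{lem:samp} gives $\|F\|\to0$.
\end{proof}

\section{The Scaling Path Between the Rich and Kernel Regimes}\label{sec:SP}

Let $\mathbb B$ be the closed unit ball of $\R^k$. For $m\in\mathbb B$, the \emph{smoothed neuron} $\tilde\sigma_m$ is the average of $\sigma_\theta$ over all unit vectors with $\bar\theta=m$. For signed measures on $\mathbb B$, we set
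\begin{equation}
F_\nu=\int\tilde\sigma_m\dx\nu(m),\qquad\langle\nu,\nu'\rangle_g=\iint g(m\cdot m')\dx\nu(m)\dx\nu'(m').
\end{equation}
Then, $F_{\nu^*}=f^*$. Since $g$ is Lipschitz, \eqref{eq:gd} gives
\begin{equation}\label{eq:iso}
\langle PF_\nu,F_{\nu'}\rangle=\langle\nu,\nu'\rangle_g+O\bigl(d^{-1/2}|\nu|(\mathbb B)\,|\nu'|(\mathbb B)\bigr).
\end{equation}
We assume that the limiting kernel error $\|\nu^*\|_g^2$ is positive. For the single-neuron teacher, it equals $g(1)$. The limit of \eqref{eq:SP} turns out to be the minimization of
\begin{equation}\label{eq:lasso}
\mathcal E_T(\nu)=T\|\nu^*-\nu\|_g^2+2\int p(|m|)\dx|\nu|(m),\qquad p(t)=\frac{\sqrt{1+t^2}-\sqrt{1-t^2}}{2}.
\end{equation}
Note that $t^2/2\leq p(t)\leq t^2/\sqrt2$. The next lemma identifies $2p(t)$ as the transport cost per unit of output of a neuron with overlap $t$.

\begin{lemma}[Price of a neuron]\label{lem:price}
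For $t\in[0,1]$ and $a,\rho\in\R$, it holds that
\begin{equation}\label{eq:price}
(a-1)^2+\rho^2-2\rho\sqrt{1-t^2}+1\geq2p(t)\,a\rho,
\end{equation}
with equality for some $\hat a(t),\hat\rho(t)\in[1/2,4]$. Consequently, for $w=(a,b)$ and $\theta=b/|b|$,
\begin{equation}\label{eq:price2}
2p(|\bar\theta|)\,|a||b|\leq\bigl(|w-w_0|+2|\bar b_0|\bigr)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $s=\sqrt{1-t^2}$. The difference of the two sides of \eqref{eq:price} is a strictly convex quadratic. It is minimal at $(\hat a,\hat\rho)=(1+ps,\,p+s)/(1-p^2)$, with value $(t^2-2ps-2p^2)/(1-p^2)=0$. If $\bar b_0=0$, then $\theta\cdot b_0\leq\sqrt{1-|\bar\theta|^2}$, and \eqref{eq:price2} follows. In general, $b_0$ is within $2|\bar b_0|$ of a unit vector orthogonal to $\R^k$.
\end{proof}

\begin{lemma}[Limit problem]\label{lem:lasso}
The functional $\mathcal E_T$ has a minimizer $\nu_T$ with $|\nu_T|(\mathbb B)\leq CT$. The function $\gamma(m)=T\int g(m\cdot m')\dx(\nu^*-\nu_T)(m')$ satisfies
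\begin{equation}\label{eq:KKT}
|\gamma(m)|\leq p(|m|)\ \text{ on }\mathbb B,\qquad\int\gamma\dx\nu_T=\int p(|m|)\dx|\nu_T| .
\end{equation}
Further, $\nu_T=0$ if and only if
\begin{equation}
T\leq T_\spath\coloneqq\inf_{m\in\mathbb B\setminus\{0\}}\frac{p(|m|)}{\bigl|\int g(m\cdot u)\dx\nu^*(u)\bigr|}\in(0,\infty).
\end{equation}
\end{lemma}
\begin{proof}
The kernel $g(m\cdot m')/(p(|m|)p(|m'|))$ extends continuously by zero to $\mathbb B^2$. The direct method, applied to $p\nu$, gives a minimizer among the measures on $\mathbb B\setminus\{0\}$ with $\int p\dx|\nu|<\infty$. By convexity, minimizers are characterized by \eqref{eq:KKT} and all share the same $\gamma$ and the same penalty. This proves the last claim. Comparison with $0$ and $\nu^*$ yields
\begin{equation}\label{eq:Ebound}
\mathcal E_T(\nu_T)\leq\min\{T/2,\sqrt2\}.
\end{equation}
On the support of $\nu_T$, we thus have $p(|m|)=|\gamma(m)|\leq T\sqrt{g(|m|^2)}\leq CTp(|m|)^2$. Hence, $p\geq1/(CT)$ there, which bounds the total variation.
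\end{proof}

In the next two paragraphs, we assume that $T\prec1$. Then, $z=P(f^*-F_{\nu_T})$ is admissible, and we set $z'=\Pi^\perp z$. By Chebyshev's inequality, \eqref{eq:iso}, and Lemma~\ref{lem:ker},
\begin{equation}\label{eq:zs}
|z'|_n^2=\|\nu^*-\nu_T\|_g^2+O_\prec(d^{-1/2}),\qquad\langle z',y\rangle_n=\langle\nu^*-\nu_T,\nu^*\rangle_g+O_\prec(d^{-1/2}).
\end{equation}

\paragraph{Upper Bound}
We let a few neurons realize $F_{\nu_T}$, while the others memorize the remainder.

\begin{proposition}\label{prop:up}
If $T\prec1$, then some interpolant has cost at most $\mathcal E_T(\nu_T)+O_\prec(Td^{-1/2})$.
\end{proposition}
\begin{proof}
First, we show that any labels $y'$ with $|y'|_{A^{-1}}^2\prec T$ can be interpolated at cost at most $(1+d^{-1/2})^2|y'|_{A^{-1}}^2$. For $c$ in the ball $|c|_A\leq(1+d^{-1/2})|y'|_{A^{-1}}$, let $v$ be the projection of $\nabla V_c(w_0)$ onto the ball of radius $\delta$. Let $\Phi(c)$ be the sample vector of the resulting NN. Then, $|v-\nabla V_c(w_0)|\leq U_c^3/\delta^2$. By Lemma~\ref{lem:stab} and \eqref{eq:scales}, every $c'$ satisfies
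\begin{equation}
\langle c',\Phi(c)-Ac\rangle_n\leq\alpha^2\|v\|_2\|\omega_{c'}\|_2+\alpha|c'|_A\|U_c\|_6^3/\delta^2\prec d^{-1}|c|_A|c'|_A .
\end{equation}
Thus, the continuous map $c\mapsto A^{-1}(y'+Ac-\Phi(c))$ preserves the ball. At a Brouwer fixed point, we have $\Phi(c)=y'$, and the cost is at most $|c|_A^2$.

Next, we reserve the part $\mu_0/d$ of the neurons. From those whose sign $a_0$ agrees with that of $\nu_T$ at $m$, we select the mass $\mathrm d|\nu_T|(m)/(\alpha^2\hat a\hat\rho)$ independently of $b_0$, where $\hat a,\hat\rho$ are evaluated at $|m|$. This is possible since $T/\alpha^2=o(1/d)$. We move these neurons to
\begin{equation}
(a_0\hat a,\hat\rho\,\theta),\qquad\theta=m+\sqrt{1-|m|^2}\,\frac{b_0-\bar b_0}{|b_0-\bar b_0|}.
\end{equation}
By the equality case of \eqref{eq:price}, the cost is $2\int p\dx|\nu_T|+O(Td^{-1/2})$. The output of the reserved part is $F_{\nu_T}$ plus a constant of size $O(T)$. The remaining labels $y'$ satisfy $\Pi^\perp y'=z'$ and $|y'|_n\prec1$. By \eqref{eq:norms} and \eqref{eq:zs}, $|y'|_{A^{-1}}^2\leq T\|\nu^*-\nu_T\|_g^2+O_\prec(Td^{-1/2})$. We conclude by applying the first step to $y'/(1-1/d)$ on the other neurons.
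\end{proof}

\paragraph{Lower Bound}
The solution of \eqref{eq:lasso} provides a nearly optimal Lagrange multiplier for \eqref{eq:SP}.

\begin{proposition}\label{prop:low}
Let $T\prec1$ and $c=(1-d^{-1/5})Tz'$. Every interpolant with $\|v\|_2\leq R$ satisfies
\begin{equation}
\alpha^2\|v\|_2^2\geq\mathcal E_T(\nu_T)+\alpha^2\E\bigl[\one_{|v|\leq\delta}\,|v-\nabla V_c(w_0)|^2\bigr]-O_\prec(Td^{-1/5}).
\end{equation}
\end{proposition}
\begin{proof}
By the interpolation constraint,
\begin{equation}
\alpha^2\|v\|_2^2=2\langle c,y\rangle_n+\alpha^2\E\Lambda,\qquad\Lambda=|v|^2-2V_c(w)+2V_c(w_0).
\end{equation}
If $|v|\leq\delta$, then
\begin{equation}\label{eq:near}
\Lambda\geq|v-\nabla V_c(w_0)|^2-|\nabla V_c(w_0)|^2-2|v|\omega_c .
\end{equation}
We call $w_0$ typical if $|\bar b_0|\leq d^{-1/2}\log d$ and $U_c\leq\delta/2$. Since $|c|_A\prec\sqrt T$, Lemma~\ref{lem:stab} and \eqref{eq:scales} show that the other neurons have negligible probability.

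We claim that $\Lambda\geq0$ if $w_0$ is typical and $|v|>\delta$. For $|v|\leq d^{-1/2}$, this follows from $U_c\leq\delta/2$. For $|v|>d^{-1/2}$, we use \eqref{eq:gd} and \eqref{eq:weak} to write
\begin{equation}
V_{Tz'}(w)=a|b|\gamma_d(\theta)+a\,e(b),\qquad\theta=b/|b| .
\end{equation}
Here, $e(0)=0$, and $e$ has Lipschitz constant $O_\prec(1/d)$. The function $\gamma_d$ is defined like $\gamma$, with $g(m\cdot m')$ replaced by the average of $g(\theta\cdot\theta')$ over the unit vectors with $\bar\theta'=m'$. Therefore,
\begin{equation}\label{eq:gammad}
|\gamma_d(\theta)-\gamma(\bar\theta)|\prec d^{-1/2},\qquad|\gamma_d(\theta)|\prec\bigl(|\bar\theta|+d^{-1/2}\bigr)^\ell .
\end{equation}
The terms $ae(b)-a_0e(b_0)$ and $\gamma_d(b_0)$ are $O_\prec(d^{-1/2}|v|^2)$. If $|v|\leq d^{-1/8}$, then $|\bar\theta|\prec|v|$, and the same holds for $a|b|\gamma_d(\theta)$. If $|v|>d^{-1/8}$, then \eqref{eq:price2}, \eqref{eq:KKT}, and \eqref{eq:gammad} give
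\begin{equation}
2|a||b||\gamma_d(\theta)|\leq(|v|+2|\bar b_0|)^2+O_\prec\bigl(d^{-1/2}(1+|v|)^2\bigr)=\bigl(1+O_\prec(d^{-1/4})\bigr)|v|^2 .
\end{equation}
The factor $1-d^{-1/5}$ absorbs all errors, which proves the claim.

For all neurons, we have $\Lambda\geq-CT^2$. Indeed, if $T$ is below a small constant, then $\nu_T=0$ and $|V_c(w)-V_c(w_0)|\leq CT(|v|+|v|^2)$. Otherwise, we use $|V_c(w)|\leq(p(1)+o(1))|a||b|\leq\frac38|w|^2$. As $\alpha^2T^2\leq CnT$, the atypical neurons contribute a negligible multiple of $T$.

It remains to integrate \eqref{eq:near}. By Lemma~\ref{lem:stab}, $\alpha^2\|v\|_2\|\omega_c\|_2\prec T/d$. By \eqref{eq:zs}, up to an error $O_\prec(Td^{-1/5})$,
\begin{equation}
2\langle c,y\rangle_n-|c|_A^2=T\|\nu^*-\nu_T\|_g^2+2\int\gamma\dx\nu_T,
\end{equation}
which equals $\mathcal E_T(\nu_T)$ by \eqref{eq:KKT}.
\end{proof}

\paragraph{Implications for the Test Error}
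The two bounds determine the predictor.

\begin{theorem}[Scaling path]\label{thm:SP}
For every sequence of scales $\alpha>0$ and all minimizers of \eqref{eq:SP}, it holds in probability that
\begin{equation}
\|f_\alpha^\spath-f^*\|^2=\|\nu^*-\nu_T\|_g^2+o(1).
\end{equation}
The quantity $\|\nu^*-\nu_T\|_g^2$ equals $\|\nu^*\|_g^2$ for $T\leq T_\spath$, is strictly smaller for $T>T_\spath$, and is at most $\sqrt2/T$. If $T\leq d^{o(1)}$, then also
\begin{equation}\label{eq:SPlimit}
\bigl\|f^\spath_\alpha-(f^*-Pf^*)-PF_{\nu_T}\bigr\|\to0 .
\end{equation}
\end{theorem}
\begin{proof}
The properties of $\|\nu^*-\nu_T\|_g^2$ follow from Lemma~\ref{lem:lasso} and \eqref{eq:Ebound}. If $T\geq\log^6n$, then the test error tends to zero by Corollary~\ref{cor:gen}. Hence, by \eqref{eq:iso}, it suffices to prove \eqref{eq:SPlimit}. Take an optimal pair $(w_0,w)$, which exists by \cite{NCU}. Proposition~\ref{prop:up} and \eqref{eq:Ebound} give $\|v\|_2\leq R$. Proposition~\ref{prop:low} then gives $\|\one_{|v|\leq\delta}(v-\nabla V_c(w_0))\|_2\prec d^{-1/10}R$. Since $\Prob(|v|>\delta)\leq R^2/\delta^2\prec d^{-3}$, the Cauchy--Schwarz inequality yields $\|v-\nabla V_c(w_0)\|_1\prec d^{-1/10}R$. Lemma~\ref{lem:read} concludes the proof.
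\end{proof}

\section{Final States of the Gradient Flow}\label{sec:GF}

A \emph{gradient flow} of the square loss is a random, locally absolutely continuous curve $w_t$ with $w_0\sim\mu_0$ such that, for a measurable choice of gates and a.e.\ $t$,
\begin{equation}\label{eq:GF}
\dot w_t=\nabla V_{r_t}(w_t),\qquad r_t=y-\alpha^2\E\phi(w_t,\cdot)\in\R^n,
\end{equation}
with $r_t$ locally bounded. By homogeneity, the law of $\alpha w_t$ is the usual mean-field flow started at $\mu_\alpha$. Our results hold for every solution.

\begin{remark}
Solutions exist. With the ReLU replaced by a softplus approximation, the flow is a globally solvable differential equation with $|r_t|_n\leq|y|_n$. Its trajectories are uniformly Lipschitz on bounded intervals. The joint laws of the trajectories and the gates, the latter in the weak-$*$ topology, are therefore tight, and every limit point solves \eqref{eq:GF}.
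\end{remark}

The flow preserves $a^2-|b|^2=0$. Writing $w_t=\rho_t(a_0,\theta_t)$ with $|\theta_t|=1$, we get that
\begin{equation}\label{eq:polar}
\frac{\mathrm d}{\mathrm dt}\log\rho=a_0\,\theta\cdot G_{r_t}(\theta),\qquad\dot\theta=a_0(I-\theta\theta^T)G_{r_t}(\theta).
\end{equation}
For a set $\mathcal S$ of neurons, define $A_t^{\mathcal S}\succeq0$ by $\langle c',A_t^{\mathcal S}c\rangle_n=\alpha^2\E[\one_{\mathcal S}\nabla V_{c'}(w_t)\cdot\nabla V_c(w_t)]$. Its norm is at most $C$ times the \emph{mass} $\alpha^2\E[\one_{\mathcal S}\rho_t^2]$. For the set of all neurons, we write $A_t$. Then, $\dot r=-A_tr$ and $\langle r,A_tr\rangle_n=\alpha^2\|\dot w\|_2^2$.

Throughout this section, we assume that $T\leq d^{1-3/(2\ell)}$. We set $z=Pf^*$, $z'=\Pi^\perp z=\Pi^\perp y$, and
\begin{equation}\label{eq:Tgf}
D=d^{1-2/\ell},\qquad T_\gf=\frac{\ell}{4(\ell-2)\,g(1)}\Bigl(\frac{2g(1)}{\ell\beta_\ell}\Bigr)^{2/\ell}D .
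\end{equation}

\subsection{Memorization by the Typical Neurons}

Let $\mathcal O=\{\sup_t|w_t-w_0|>\delta\}$ be the set of \emph{outliers}.

\begin{proposition}[Convergence]\label{prop:conv}
The quantity $(1+\alpha^2)\Prob(\mathcal O)$ is negligible. W.h.p., for all $t$, $c$, and $c'$, we have $A_t\succeq A/2$ and
\begin{align}
\langle c',(A_t^{\mathcal O^c}-A)c\rangle_n&\prec d^{-1}|c|_A|c'|_A,\label{eq:bulk}\\
\int_t^\infty\|\dot w_s\|_2\dx s&\leq2R|r_t|_n .\label{eq:length}
\end{align}
In particular, $w_t$ converges in $L^2$, and the limiting NN $f^\gf_\alpha$ interpolates.
\end{proposition}
\begin{proof}
Let $t^*\in(0,\infty]$ be maximal with $\int_0^{t^*}|r_t|_A\dx t\leq3\sqrt T$. We first define $\mathcal O$ with times $t<t^*$ only. Outliers satisfy $\int_0^{t^*}U_{r_t}\dx t\geq\delta$. Lemma~\ref{lem:stab} and the inequalities of Minkowski and Markov give $\Prob(\mathcal O)\prec(\sqrt dR/\delta)^q$ for every $q$. By \eqref{eq:scales} and $\alpha^2R^2=T$, the first claim follows. Moreover,
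\begin{equation}
\|\one_{\mathcal O^c}\nabla V_c(w_t)-\nabla V_c(w_0)\|_2\leq\|\omega_c\|_2+\Prob(\mathcal O)^{1/4}\|U_c\|_4\prec\frac{|c|_A}{d\alpha}.
\end{equation}
This gives \eqref{eq:bulk} and $A_t\succeq A/2\succeq I/(4T)$ for $t<t^*$. Consequently,
\begin{equation}
-\frac{\mathrm d}{\mathrm dt}|r|_n\geq\frac{\langle r,A_tr\rangle_n^{1/2}}{2\sqrt T}=\frac{\|\dot w\|_2}{2R}\geq\frac{|r|_A}{\sqrt{8T}} .
\end{equation}
Integration yields $\int_0^{t^*}|r_t|_A\dx t\leq\sqrt{8T}$. Hence, $t^*=\infty$, and \eqref{eq:length} follows.
\end{proof}

Although the outliers are rare, their mass $M_t=\alpha^2\E[\one_{\mathcal O}\rho_t^2]$ can grow. Let $t_1\in(0,\infty]$ be the first time at which $M_t=d^{-2}$. Until then, the neurons follow the field
\begin{equation}
G^*(\theta)=\int\Bigl(g(u\cdot\theta)\,\theta+g'(u\cdot\theta)\bigl(u-(u\cdot\theta)\theta\bigr)\Bigr)\dx\nu^*(u)
\end{equation}
in the effective time $\tau(t)=T(1-e^{-t/T})$, as we show next. Note that \eqref{eq:gd} and \eqref{eq:weak} give
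\begin{equation}\label{eq:field}
\sup_{|\theta|=1}|G_{z'}(\theta)-G^*(\theta)|\prec d^{-1}.
\end{equation}

\begin{lemma}[First phase]\label{lem:phase1}
Let $\eta=d^{-5/(4\ell)}$. W.h.p., it holds that
\begin{align}
\int_0^{t_1}\sup_{|\theta|=1}\bigl|G_{r_t}(\theta)-e^{-t/T}G^*(\theta)\bigr|\dx t&\leq\eta,\label{eq:err}\\
\bigl\|w_{t_1}-w_0-\tau(t_1)\nabla V_{z'}(w_0)\bigr\|_1&\prec d^{-1/2}R .\label{eq:disp}
\end{align}
If $Td^{-1/2}\leq t_1<\infty$, then also $|r_{t_1}-e^{-t_1/T}z'|_n\prec d^{-1/2}$.
\end{lemma}
\begin{proof}
First, we consider the linear flow $\hat r_t=e^{-tA}y$ in the time $s=t/T$. By Lemma~\ref{lem:ker}, $|\hat r|_n\leq e^{-s/2}$ and $\frac{\mathrm d}{\mathrm ds}|\Pi\hat r|_n\leq-(d/C)|\Pi\hat r|_n+\|\Delta\||\hat r|_n$. Hence,
\begin{equation}\label{eq:lin1}
|\Pi\hat r|_n\prec e^{-ds/C}+d^{-3/2}e^{-s/2}.
\end{equation}
The other component solves $\frac{\mathrm d}{\mathrm ds}\Pi^\perp\hat r=-(I+\Pi^\perp\Delta)\Pi^\perp\hat r-\Pi^\perp\Delta\Pi\hat r$. Duhamel's formula and a Taylor expansion of the exponential give, in $|\cdot|_n$,
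\begin{equation}\label{eq:lin2}
\Pi^\perp\hat r=e^{-s}\bigl(z'-s\,\Pi^\perp\Delta z'\bigr)+O_\prec\bigl(d^{-1}e^{-s/2}\bigr).
\end{equation}
By \eqref{eq:weak} and \eqref{eq:field}, the integral in \eqref{eq:err} with $\hat r$ in place of $r$ is $O_\prec(T/d)$.

Next, let $\xi=r-\hat r$. For $t\leq t_1$, we have $\|A_t^{\mathcal O}\|\leq Cd^{-2}$, so that \eqref{eq:bulk} holds for $A_t$ itself. From $\dot\xi=-A_t\xi-(A_t-A)\hat r$, we get
\begin{equation}
\frac{\mathrm d}{\mathrm dt}|\xi|_n^2\leq-\frac12|\xi|_A^2+O_\prec(d^{-2})|\hat r|_A^2 .
\end{equation}
We multiply by $e^{t/(8T)}$ and use \eqref{eq:norms} and $\int_0^\infty e^{t/(8T)}|\hat r|_A^2\dx t\leq1$. This yields $\sup_{t\leq t_1}|\xi|_n\prec1/d$ and $\int_0^{t_1}e^{t/(8T)}|\xi|_A^2\dx t\prec d^{-2}$. Therefore, $\int_0^{t_1}|\xi|_A\dx t\prec\sqrt T/d$ and $\int_0^{t_1}|\xi|_n\dx t\prec T/d$. Since $T/d\leq d^{-3/(2\ell)}$, we obtain \eqref{eq:err} and the last claim.

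Finally, let $c=\int_0^{t_1}r_t\dx t$. By Lemma~\ref{lem:stab} on $\mathcal O^c$ and the Cauchy--Schwarz inequality on $\mathcal O$, we have $\|w_{t_1}-w_0-\nabla V_c(w_0)\|_1\prec R/d$. The vector
\begin{equation}
A\Bigl(\int_0^{t_1}\hat r_t\dx t-\tau(t_1)z'\Bigr)=y-\hat r_{t_1}-\bigl(1-e^{-t_1/T}\bigr)(z'+\Delta z')
\end{equation}
is bounded, and its $\Pi^\perp$-component is $O_\prec(d^{-1/2})$ by \eqref{eq:lin2}. Thus, \eqref{eq:norms} and the bound on $\xi$ give $|c-\tau(t_1)z'|_A\prec\sqrt{T/d}$, which proves \eqref{eq:disp}.
\end{proof}

\subsection{Feature Learning by the Rare Neurons}

The error $\eta$ is smaller than the relevant overlap $d^{-1/\ell}$. This allows us to determine $t_1$.

\begin{lemma}[Critical time]\label{lem:rare}
The following statements hold w.h.p.
\begin{itemize}
\item[i)] If $t_1<\infty$, then $\tau(t_1)\geq T_\gf-o(D)$.
\item[ii)] For the single-neuron teacher, $\tau(t_1)\leq T_\gf+o(D)$. If $t_1<\infty$, then all but a negligible part of $M_{t_1}$ is carried by neurons with $a_0=1$ whose angle to $\{\pm u\}$ is at most $2\eta$.
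\end{itemize}
\end{lemma}
\begin{proof}
i) Let $m_t=|\bar\theta_t|$ and $t\leq t_1$. By \eqref{eq:polar} and \eqref{eq:err},
\begin{equation}
m_t\leq m_0+\eta+\int_0^tg'(m)\dx\tau,\qquad\log\rho_t\leq\eta+\int_0^tg(m)\dx\tau .
\end{equation}
Since $g'$ is increasing, $m$ stays below the solution of $\mathrm dm/\mathrm d\tau=g'(m)$ that starts at $m_0+\eta$. This solution reaches $1$ at the effective time $S(m_0+\eta)$, where $S(m)=\int_{\min(m,1)}^1\mathrm dm'/g'(m')$. Using $g\leq g'/\ell$ on $[0,1]$, we get that
\begin{equation}\label{eq:growth}
\log\rho_t\leq1+g(1)\bigl(\tau(t)-S(m_0+\eta)\bigr)^+ .
\end{equation}
If $T\leq1$, then $M_t\leq CM_0$ and $t_1=\infty$. Thus, we may assume that $\alpha^2\leq Cn$.

The density of $m_0$ is proportional to $m^{k-1}(1-m^2)^{(d-k-2)/2}$. For fixed $\zeta>0$, it follows that $\Prob(m_0\geq\zeta d^{-1/\ell})=\exp(-\zeta^2D/2+o(D))$. Further,
\begin{equation}
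S\bigl(\zeta d^{-1/\ell}\pm\eta\bigr)=\bigl(s(\zeta)+o(1)\bigr)D,\qquad s(\zeta)=\frac{\zeta^{2-\ell}}{\ell(\ell-2)\beta_\ell}.
\end{equation}
The function $s(\zeta)+\zeta^2/(4g(1))$ diverges at $0$ and $\infty$. It is minimal at $\zeta_*^\ell=2g(1)/(\ell\beta_\ell)$, with value $T_\gf/D$. Splitting the range of $\zeta$ into finitely many intervals, we deduce from \eqref{eq:growth} that
\begin{equation}
M_t\leq CM_0+C\alpha^2\,\E e^{2g(1)(\tau(t)-S(m_0+\eta))}\leq CM_0+e^{2g(1)(\tau(t)-T_\gf)+o(D)} .
\end{equation}
Since $M_0$ is negligible, the claim follows.

ii) For a neuron with $a_0=1$, up to errors of total variation at most $\eta$,
\begin{equation}\label{eq:ode}
\mathrm dm=(1-m^2)g'(m)\dx\tau,\qquad\mathrm d\log\rho=g(m)\dx\tau .
\end{equation}
Let $\tau_{1/2}$ be the first effective time with $m\geq1/2$. The angle $\vartheta=\arccos m$ has the drift $-g'(m)\sin\vartheta$ and errors of the same size. For $\tau\geq\tau_{1/2}$, this gives
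\begin{equation}\label{eq:align}
\vartheta\leq2e^{-(\tau-\tau_{1/2})/C}+\eta .
\end{equation}
The drift of $m$ is increasing on $[0,1/2]$. By comparison, the neurons with $\zeta_*d^{-1/\ell}\leq m_0\leq1/4$ reach $1/2$ by the effective time $(s(\zeta_*)+o(1))D$, unless $t_1$ occurs earlier. They are then outliers. Suppose that $\tau(t)=T_\gf+\epsilon D$ for a fixed $\epsilon>0$ and some finite $t\leq t_1$. By $g\geq0$, \eqref{eq:ode}, and \eqref{eq:align}, these neurons satisfy $\log\rho_t\geq g(1)(\tau(t)-s(\zeta_*)D)-o(D)$. As $\alpha\geq1$, we get $M_t\geq\exp(2g(1)\epsilon D-o(D))$, which is a contradiction.

Now, let $t_1<\infty$. The outliers with $\log\rho_{t_1}\leq1$ have mass at most $CM_0$. By \eqref{eq:growth}, the event $\log\rho_{t_1}>1$ has probability at most $e^{-D/C}$. Hence, the outliers with $\log\rho_{t_1}\leq\sqrt D$ have negligible mass. The remaining ones have $a_0=1$, because $g\geq0$. Before $\tau_{1/2}$, we have $g(m)\leq(1-m^2)g'(m)$, so that $\log\rho\leq1$ by \eqref{eq:ode}. Thus, they satisfy $\tau(t_1)-\tau_{1/2}\geq\sqrt D/C$, and \eqref{eq:align} applies.
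\end{proof}

Once the aligned neurons are visible, they fit what is left of the residual before any further memorization takes place.

\begin{lemma}[Second phase]\label{lem:phase2}
Let $\varkappa=d^{-1/(2\ell)}$. For the single-neuron teacher, it holds that $\|w_\infty-w_{t_1}\|_2\prec\sqrt\varkappa\,R$.
\end{lemma}
\begin{proof}
We may assume that $t_1<\infty$. By Lemma~\ref{lem:rare}, both $t_1$ and $T$ are at least $D/C$. Thus, $|r_{t_1}-\lambda_1z'|_n\prec d^{-1/2}$ with $\lambda_1=e^{-t_1/T}$. If $\lambda_1\leq\sqrt\varkappa$, the claim follows from \eqref{eq:length}. Otherwise, let
\begin{equation}
t_2=t_1+\frac{7\log d}{g(1)\lambda_1},\qquad\text{so that }\ t_2-t_1\leq\varkappa^2T .
\end{equation}
Let $\mathcal C\subset\mathcal O$ be the set of aligned neurons from Lemma~\ref{lem:rare}, and let $M$ now denote its mass. Since $|r_t|_n\leq2\lambda_1$ for $t\geq t_1$, masses grow at most by a factor $d^C$ on $[t_1,t_2]$. Hence, the mass of $\mathcal O\setminus\mathcal C$ remains negligible. We define
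\begin{equation}
\dot\lambda=-2g(1)M\lambda,\quad\lambda(t_1)=\lambda_1,\qquad\xi=r-\lambda z',
\end{equation}
and note that $\int\lambda M\dx t\leq C\lambda_1$. Let $X_t$ be the maximum of $|\xi|_n$ on $[t_1,t]$. Let $\vartheta_t$ be the maximum of $\varkappa$ and of all angles between $\mathcal C$ and $\{\pm u\}$ on $[t_1,t]$. We work on the maximal interval in $[t_1,t_2]$ that starts at $t_1$ and on which $M\leq2\lambda_1$.

By \eqref{eq:field}, the neurons in $\mathcal C$ satisfy $\nabla V_{z'}(w)=g(1)w+O(\rho\vartheta)$. Further, $\nabla V_\xi(w)\cdot w=2\rho^2\langle\xi,\sigma_\theta\rangle_n$. Since $\sigma_u-\sigma_{-u}$ is linear, we have $\Pi^\perp\sigma_{\pm u}=z'$. With $|\Pi\xi|_n\leq C\varkappa|\xi|_A$ from \eqref{eq:norms}, this gives
\begin{equation}
\bigl|\langle\xi,A_t^{\mathcal C}z'-2g(1)Mz'\rangle_n\bigr|\leq CM\bigl(\vartheta|\xi|_n+\varkappa|\xi|_A\bigr).
\end{equation}
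By \eqref{eq:bulk}, all other neurons contribute at most $CT^{-1/2}|\xi|_A$ to $\langle\xi,A_tz'\rangle_n$. From $\dot\xi=-A_t\xi-\lambda(A_tz'-2g(1)Mz')$, $A_t\succeq A/2$, and Young's inequality, we get that
\begin{equation}
\frac{\mathrm d}{\mathrm dt}|\xi|_n^2\leq C\bigl(T^{-1}+\varkappa^2\lambda M+\lambda M\vartheta|\xi|_n\bigr).
\end{equation}
The field $\lambda G^*$ does not increase the angles. Hence, we arrive at
\begin{equation}
X_t\leq C\varkappa+C\int_{t_1}^t\lambda M\vartheta\dx s,\qquad\vartheta_t\leq C\varkappa+C\int_{t_1}^tX\dx s .
\end{equation}
We apply Gr\"onwall's lemma to $X+\omega\vartheta$ with $\omega=\lambda_1/\sqrt{\log d}$. The exponent is at most $C\int(\lambda M/\omega+\omega)\dx s\leq C\sqrt{\log d}$. Therefore, $X\prec\varkappa$ and $\lambda_1\vartheta\prec\varkappa$.

Now, \eqref{eq:polar} gives $\dot M=(2g(1)\lambda+O_\prec(\varkappa))M$, and thus $M+\lambda=\lambda_1+O_\prec(\varkappa)=(1+o(1))\lambda_1$. In particular, $M\leq2\lambda_1$ holds up to $t_2$. While $\lambda\geq\lambda_1/2$, the mass grows from $d^{-2}/2$ or more at a rate of at least $g(1)\lambda_1/2$. This lasts at most $5\log d/(g(1)\lambda_1)$. Afterwards, $M\geq\lambda_1/3$, so that $\lambda(t_2)\leq1/d$ and $|r_{t_2}|_n\prec\varkappa$. Since $\alpha^2\int_0^\infty\|\dot w\|_2^2\dx t\leq1$, we conclude with \eqref{eq:length} that
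\begin{equation}
\|w_\infty-w_{t_1}\|_2\leq\alpha^{-1}\sqrt{t_2-t_1}+2R|r_{t_2}|_n\prec\varkappa R .\qedhere
\end{equation}
\end{proof}

\begin{theorem}[Gradient flow]\label{thm:GF}
Let $T\leq d^{1-3/(2\ell)}$, and let $T_\gf$ be given by \eqref{eq:Tgf}. W.h.p., every gradient flow converges to an interpolant $f_\alpha^\gf$, and the following limits hold in probability.
\begin{itemize}
\item[i)] For every teacher, if $\limsup T/T_\gf<1$, then $\|f^\gf_\alpha-(f^*-Pf^*)\|\to0$.
\item[ii)] For the single-neuron teacher,
\begin{equation}
\bigl\|f_\alpha^\gf-f^*+\min\{1,T_\gf/T\}\,Pf^*\bigr\|\to0 .
\end{equation}
In particular, $\|f^\gf_\alpha-f^*\|^2=g(1)\min\{1,T_\gf/T\}^2+o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Convergence and $\|w_\infty-w_0\|_2\leq2R$ are given by Proposition~\ref{prop:conv}. In case i), Lemma~\ref{lem:rare} shows that $t_1=\infty$, so that $\tau(t_1)=T$. In case ii), it shows that $\tau(t_1)/T=\min\{1,T_\gf/T\}+o(1)$. By \eqref{eq:disp} and, in case ii), Lemma~\ref{lem:phase2}, we can apply Lemma~\ref{lem:read} with $\lambda=\tau(t_1)/T$.
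\end{proof}

With $\alpha_\gf^2=n/(g'(1)\,d\,T_\gf)$, part ii) is \eqref{eq:intro}. The error is the part of the teacher that was memorized before the rare neurons became visible.

\subsection{Path Comparison}

\begin{corollary}\label{cor:sep}
The two paths differ in the following ways.
\begin{itemize}
\item[i)] Let $T\to\infty$ with $\limsup T/T_\gf<1$. This holds whenever $n/d^{2-2/\ell}\ll\alpha^2\ll n/d$. Then, in probability,
\begin{equation}
\|f^\spath_\alpha-f^*\|^2\to0\qquad\text{and}\qquad\|f_\alpha^\gf-f^*\|^2\to\|\nu^*\|_g^2>0 .
\end{equation}
Further, w.h.p., $N_\alpha(f^\spath_\alpha)\leq2$ and $N_\alpha(f_\alpha^\gf)\geq T/(C\log^5n)$.
\item[ii)] For the single-neuron teacher and fixed $T>T_\spath$, the distance from $f^\spath_\alpha$ to the segment $\{f^*-\lambda Pf^*:\lambda\in[0,1]\}$ has a positive limit. Hence, no change of scale within the range of Theorem~\ref{thm:GF} makes the gradient flow reproduce $f_\alpha^\spath$.
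\end{itemize}
\end{corollary}
\begin{proof}
i) The limits follow from Theorems~\ref{thm:SP} and~\ref{thm:GF}. Both bounds on $N_\alpha$ then follow from Corollary~\ref{cor:gen}.

ii) By \eqref{eq:iso} and \eqref{eq:SPlimit}, the limit is $\min_{s\in[0,1]}\|\nu_T-s\delta_1\|_g$. Suppose that it vanishes at $s$. Then, $s\neq0$, since $0$ does not minimize $\mathcal E_T$. Moreover, $\int m^j\dx\nu_T=s$ for all even $j\geq\ell$, so that $\nu_T(\{\pm1\})=s$. As $\gamma$ is even, \eqref{eq:KKT} gives $|\gamma(1)|=p(1)$. But $\gamma$ is Lipschitz and $p'(t)\to\infty$ as $t\to1$, which contradicts $|\gamma|\leq p$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have computed the high-dimensional limit of the scaling path and, for a single teacher neuron, that of the gradient flow across its transition. Both combine a memorizing bulk with a few neurons that carry the features, and both leave the kernel regime continuously at a sharp threshold. In this sense, the similarity observed in \cite{NCU} persists. However, the two critical values of $\alpha^2$ differ by a factor of order $d^{1-2/\ell}$, and the scaling path predicts perfect generalization where training gives no gain over the kernel method.

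Some questions remain open. The condition $\ell\geq12$ comes from our stability estimates, and we have not tried to optimize it. Beyond the threshold, we analyze the flow only for one teacher neuron and for $T\leq d^{1-3/(2\ell)}$. Finally, all results concern noiseless labels and infinite width. Since the neurons that trigger the transition of the flow are exponentially rare, the critical scale at polynomial width may be different.

\end{document}
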